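# On general maximum likelihood empirical Bayes estimation of heteroscedastic means with an unknown error law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that unequal variances make the normality assumption unnecessary in general empirical Bayes. One observation $X_i=\theta_i+\sigma_iW_i$ is available for each unit. The scales $\sigma_i$ are known and spread over an interval. The joint law of the mean and the error is unknown, and the two may be dependent. We prove an oracle inequality for a penalized general maximum likelihood empirical Bayes (GMLEB) estimator, against the Bayes rule that knows this joint law. For bounded means and analytic, light-tailed errors satisfying a hazard condition, the regret is $1/V_n$ up to logarithmic factors, where $V_n=\sum_i(\sigma_i-\bar\sigma)^2$. For a fixed spread of scales, this is the nearly parametric rate known for normal errors. Under exponential tail and analyticity conditions alone, the rate changes to $V_n^{-1/2}$. For bounded means and independent errors with $\beta$ derivatives, it is $n^{-2\beta/(2\beta+1)}$. All three rates are minimax up to factors $n^{o(1)}$, and one estimator attains them. If the errors are standard normal, this estimator equals the ordinary GMLEB with probability at least $1-n^{-3}$.

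**MSC 2020 subject classifications:** 62C12, 62G05, 62G20.

**Keywords and phrases:** Empirical Bayes, heteroscedasticity, unknown likelihood, generalized MLE, minimax regret.

**Contents:** 1. Introduction. 2. Main results. 3. A large deviation inequality for the penalized MLE. 4. Further elements of the oracle inequality. 5. Lower bounds. 6. Proofs.

## 1. Introduction

We study the heteroscedastic model
$$X_i=\theta_i+\sigma_iW_i,\qquad (\theta_i,W_i)\overset{\rm iid}{\sim}P^*,\qquad i=1,\dots,n,\tag{1.1}$$
with known constants $\sigma_i$ and an unknown bivariate law $P^*$. Let $t_P(x,\sigma)=\mathbb E_P(\theta\mid\theta+\sigma W=x)$ be the Bayes rule under $P$. The regret of an estimator is
$$r_n(\hat{\boldsymbol\theta},P)=\frac1n\sum_{i=1}^n\mathbb E_P\big\{(\hat\theta_i-\theta_i)^2-(t_P(X_i,\sigma_i)-\theta_i)^2\big\}=\frac1n\sum_{i=1}^n\mathbb E_P\big(\hat\theta_i-t_P(X_i,\sigma_i)\big)^2.\tag{1.2}$$

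Jiang [13], extending [14], treated the case where $W_i\sim N(0,1)$ is independent of $\theta_i$. The GMLEB inserts the generalized MLE of the prior into the Bayes rule. For light-tailed priors, its root risk exceeds that of the oracle by $O((\log n)^{5/2}/\sqrt n)$. Soloff, Guntuboyina and Sen [18] bounded (1.2) by $1/n$ times logarithmic factors. Sharp rates for equal variances are given in [17, 6].

These results depend on knowing the error law. Linear rules such as those of [19] need little beyond the variances, but they have a weaker benchmark. Replicates can substitute for a likelihood when they are available [11]. Koenker and Gu [15] robustify the normal rule. Chen, Deb and Ignatiadis [5] analyze the normal GMLEB for averages of $J$ measurements and obtain an additional term $1/J$, which does not vanish as $n$ grows. With one observation per unit and equal variances, some such loss is unavoidable, since the data do not determine which part of the shape of their distribution belongs to the errors.

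Unequal variances remove this obstruction. Let $F_P(\cdot,\sigma)$ and $f_P(\cdot,\sigma)$ be the distribution function and density of $\theta+\sigma W$. If $H_\theta$ is the conditional distribution function of $W$, then $F_P(x,\sigma)=\mathbb E H_\theta((x-\theta)/\sigma)$. Differentiation gives
$$t_P(x,\sigma)=x+\sigma\,\frac{\partial_\sigma F_P(x,\sigma)}{f_P(x,\sigma)}.\tag{1.3}$$
For normal errors $\partial_\sigma F_P=\sigma\partial_xf_P$, and (1.3) is Tweedie's formula.

The identity (1.3) is not new. Model (1.1) is a random coefficient regression on $\sigma_i$ [2], and (1.3) is a case of an identity of Hoderlein and Mammen [10]. The closest work is that of Gaillac [7], who uses a generalized Tweedie formula of this kind to predict individual coefficients and gives a rate-optimal estimator in his setting. Jiang and Guntuboyina [12] prove Hellinger bounds for the generalized MLE in such regressions with additive normal noise. Recovering $P^*$ itself from a bounded range of regressors is severely ill-posed [8].

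Our contribution is a minimax theory for the regret (1.2). We show that an unknown likelihood can cost only logarithmic factors, determine how much heteroscedasticity this takes, and identify a regime in which the cost is polynomial. To our knowledge these results are new. The prior may be discrete, and the error law may vary with $\theta$ without any continuity. The main tool is an inequality that controls the derivative of $F_P-F_Q$ in $\sigma$ by its value and its derivative in $x$. It takes the place of the differential equation that is available for normal errors.

Section 2 states the results. Section 3 proves a large deviation inequality for the estimated law, and Section 4 converts Hellinger accuracy into regret. Section 5 contains the lower bounds. The remaining proofs are in Section 6.

## 2. Main results

Fix $a,b\ge2$, and put $L=\log n$ and $B=L^2$. Positive constants $C,c$ may change from line to line. They and the threshold for "large $n$" depend only on $a$, $b$ and, when it is finite, the smoothness $\beta$ below. We write $\nu_n$ for a quantity that is uniformly $O(n^{-p})$ for every $p$. The $N(0,s^2)$ density is $\varphi_s$, with $\varphi=\varphi_1$. The squared Hellinger distance is $d^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

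**The scales.** Throughout, $\sigma_i\in I=[\sigma_l,\sigma_u]\subset[1/b,b]$. Let $\delta=\sigma_u-\sigma_l$, which may tend to zero, and let $V_n=\sum_i(\sigma_i-\bar\sigma)^2$, where $\bar\sigma$ is the average scale. We call the scales *spread* if $\delta\ge n^{-1/2}$ and
$$\frac{|J|}{b\delta}\le\frac{\#\{i:\sigma_i\in J\}}n\le\frac{b|J|}{\delta}\quad\text{for all intervals }J\subset I\text{ with }|J|\ge\delta n^{-2/3}.\tag{2.1}$$
Then $V_n\asymp n\delta^2$. Equally spaced scales satisfy (2.1). So do uniform draws, as in the simulations of [13], with probability tending to one.

**The laws.** Let $G$ be the law of $\theta$ and $h_\theta$ the conditional density of $W$. The class $\mathscr P_0$ is defined by
$$\mathbb E e^{|\theta|/a}\le a,\qquad h_\theta(z)\le ae^{-|z|/a}.\tag{2.2}$$
For $\beta\in\{1,2,\dots,\infty\}$, the class $\mathscr P_\beta\subset\mathscr P_0$ also requires, for all integers $1\le j\le\beta$, that $h_\theta^{(j-1)}$ be absolutely continuous and
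$$|h_\theta^{(j)}(z)|\le j!\,\{a(1+|z|)\}^jh_\theta(z).\tag{2.3}$$
The class $\mathscr B_\beta\subset\mathscr P_\beta$ further requires
$$|\theta|\le a,\qquad H_\theta\wedge(1-H_\theta)\le a h_\theta.\tag{2.4}$$
A superscript $\perp$ denotes the subclass in which $\theta$ and $W$ are independent.

For suitable $a$, the class $\mathscr B_\infty$ allows normal and logistic errors and finite normal mixtures, which may be skewed or multimodal. It also allows $W\mid\theta\sim N(0,s^2(\theta))$ for any measurable $s$ bounded away from $0$ and $\infty$. Laplace errors are allowed in $\mathscr B_1$.

**The estimator.** Let $\tau$ range over the powers of two in $[n^{-1/2},1]$. Let $\mathscr M_{\tau,2}$ consist of the laws of $(\theta,\xi+\tau Z)$, where $(\theta,\xi)$ has an arbitrary law $\Pi$ on $[-B,B]^2$ and $Z\sim N(0,1)$ is independent of it. For such a law,
$$f_P(x,\sigma)=\int\varphi_{\sigma\tau}(x-\theta-\sigma\xi)\,d\Pi,\qquad q_P(x,\sigma):=t_Pf_P=\int\theta\,\varphi_{\sigma\tau}(x-\theta-\sigma\xi)\,d\Pi.\tag{2.5}$$
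Let $\mathscr M_{\tau,1}$ be the submodel in which $\Pi$ is a product, and put $\mathscr M=\bigcup_\tau\mathscr M_{\tau,2}$. Let $\mathscr M_0$ be the model of [13], consisting of all laws $G\otimes N(0,1)$.

Give $\mathscr M_{\tau,m}$ the penalty $L^8\tau^{-m}$, and give $\mathscr M_0$ the penalty zero. Let $\widehat P$ be a measurable maximizer, over these models and their members, of
$$\ell_n(P)-\text{penalty},\qquad \ell_n(P)=\sum_{i=1}^n\log f_P(X_i,\sigma_i).$$
The penalized GMLEB is
$$\hat\theta_i=t_{\widehat P}(X_i,\sigma_i).\tag{2.6}$$
It does not use $a$, $b$ or $\beta$. Maximization over $\mathscr M_0$ or $\mathscr M_{\tau,2}$ is a convex problem. The nonconvex models $\mathscr M_{\tau,1}$ are needed only for the rate in Theorem 3(iii).

### 2.1. An oracle inequality for the penalized GMLEB

Define
$$\varepsilon_n^2=\min_{\tau,m}\Big\{\inf_{P\in\mathscr M_{\tau,m}}d^2(P,P^*)+\frac1{n\tau^m}\Big\},\qquad \kappa=1\vee\sup_{x\in\mathbb R,\ \sigma\in I}\frac{F_{P^*}\wedge(1-F_{P^*})}{f_{P^*}}.\tag{2.7}$$
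Note that $1/n\le\varepsilon_n^2\le2$. The number $\kappa$ is large when a marginal density has a deep valley.

**Theorem 1.** *Let the scales be spread and let $n$ be large. The estimator (2.6) satisfies*
$$r_n(\hat{\boldsymbol\theta},P^*)\le CL^{20}\,\varepsilon_n/\delta\qquad\text{for all }P^*\in\mathscr P_0,\tag{2.8}$$
$$r_n(\hat{\boldsymbol\theta},P^*)\le C\kappa L^{36}\,\varepsilon_n^2/\delta^2\qquad\text{for all }P^*\in\mathscr P_1.\tag{2.9}$$

The proof has three parts. Theorem 5 shows that the fitted marginal densities are within order $L^4\varepsilon_n$ of the true ones in average Hellinger distance. By (1.3), we must then bound a derivative in $\sigma$. At resolution $r$ in $x$, a marginal distribution function is nearly a polynomial of degree $\log n$ on $\sigma$-intervals of length $r/L^3$. Up to logarithmic factors, differentiating in $\sigma$ therefore costs $1/r$, as does differentiating in $x$. Theorems 6 and 7 sum this estimate over resolutions and deduce a regret bound for deterministic rules. Finally, an entropy bound accounts for using the same data twice.

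### 2.2. Consequences and optimality

The first consequence is that protection against non-normal errors is essentially free when it is not needed.

**Theorem 2.** *Let $P^*=G\otimes N(0,1)$ with any $G$, and let $\sigma_i\in[1/b,b]$ be arbitrary. For $n\ge n_0(b)$, the estimator (2.6) is the ordinary GMLEB with probability at least $1-n^{-3}$. If $P^*\in\mathscr P_0$, the two risks differ by at most $C/n$.*

Let $\mathscr R_n(\mathscr P)$ be the minimax regret over $\mathscr P$, the infimum being over all estimators. Let $\bar r_n(\mathscr P)$ be the maximum regret of (2.6) over $\mathscr P$.

**Theorem 3.** *Let $a\ge a_0(b)$, let the scales be spread, and let $n$ be large.*

*(i) For the analytic class with bounded means,*
$$c/V_n\le\mathscr R_n(\mathscr B_\infty^\perp)\le\bar r_n(\mathscr B_\infty)\le CL^{42}/V_n.$$

*(ii) For the analytic class with exponential tails,*
$$e^{-C\sqrt L}\,V_n^{-1/2}\le\mathscr R_n(\mathscr P_\infty^\perp)\le\bar r_n(\mathscr P_\infty)\le CL^{23}\,V_n^{-1/2}.$$

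*(iii) For $1\le\beta<\infty$ and $\delta\ge1/b$,*
$$c\,n^{-2\beta/(2\beta+1)}\le\mathscr R_n(\mathscr B_\beta^\perp)\le\bar r_n(\mathscr B_\beta^\perp)\le CL^{38}\,n^{-2\beta/(2\beta+1)}.$$

The lower bound in (i) holds even if the errors are known to have mean zero and variance one. The change of exponent from (i) to (ii) does not occur for known normal errors. It arises because a density proportional to $1/u$ is unchanged by rescaling. In a valley of the marginal density, such a component can be attributed to either the means or the errors.

*Proof of Theorem 3.* The lower bounds are proved in Section 5. Lemma 4 gives $\varepsilon_n^2\le CL^6/n$ on $\mathscr P_\infty$ and $\varepsilon_n^2\le CL^2n^{-2\beta/(2\beta+1)}$ on $\mathscr P_\beta^\perp$. By Theorem 1, it remains to show that $\kappa\le C$ on $\mathscr B_1$.

By (2.2), there is a constant $z_0$ such that every $h_\theta$ has mass at least $1/2$ on $[-z_0,z_0]$. For $x\ge a+bz_0$, integrating (2.4) over $\theta$ gives $1-F_{P^*}\le ab f_{P^*}$. The left tail is symmetric. By (2.3) with $j=1$, the densities $h_\theta$ are uniformly bounded below on each compact interval. Hence $f_{P^*}\ge c$ for $|x|\le a+bz_0$. □

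The next theorem concerns scales that need not be spread.

**Theorem 4.** *Let $a\ge a_0(b)$ and $\sigma_i\in[1/b,b]$.*

*(i) For $1\le\beta\le\infty$, $\mathscr R_n(\mathscr B_\beta^\perp)\to0$ if and only if $V_n\to\infty$.*

*(ii) If all $\sigma_i$ belong to a fixed finite set, then $\liminf_n\mathscr R_n(\mathscr B_\infty)>0$.*

Thus two variance levels suffice for asymptotic optimality with independent errors, while no fixed finite set suffices in general. Having few observations at each of many scales, which is noted as a difficulty in [13], is the favorable case here.

**Remark 1.** Inequality (2.8) also covers discontinuous error densities, such as the uniform and the exponential. If the $h_\theta$ have uniformly bounded variation, then $d^2(h_\theta*\varphi_\tau,h_\theta)=O(\tau)$, so that $\varepsilon_n^2=O(n^{-1/3})$. On $\mathscr B_\beta$, without independence, our bound is $CL^{40}n^{-\beta/(\beta+1)}/\delta^2$. We do not claim that these two bounds are sharp.

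**Remark 2.** It is essential that the law of $(\theta_i,W_i)$ not depend on $\sigma_i$. This is also assumed in [13], and it can fail in applications [4]. The penalty and the powers of $L$ are chosen for convenience in the proofs and are not calibrated for practical use.

## 3. A large deviation inequality for the penalized MLE

Write $f^*=f_{P^*}$ and $\rho=n^{-3}$. We use the average Hellinger distance of [13],
$$\bar d^2(P,Q)=\frac1n\sum_{i=1}^nd^2\big(f_P(\cdot,\sigma_i),f_Q(\cdot,\sigma_i)\big)\le d^2(P,Q).$$
The arguments of this section adapt those of [9, 20, 13], with penalization as in [1].

**Lemma 1.** *For large $n$, there are sets $\mathscr N_{\tau,m}\subset\mathscr M_{\tau,m}$ with $\log|\mathscr N_{\tau,m}|\le CL^7\tau^{-m}$ such that every $P\in\mathscr M_{\tau,m}$ has a neighbor $P'\in\mathscr N_{\tau,m}$ with*
$$|f_P-f_{P'}|+|q_P-q_{P'}|\le n^{-10}\quad\text{on }\mathbb R\times[1/b,b].$$

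We also need a mixing property. If $P$ belongs to one of the models and $Q$ is a law on $[-B,B]$, then the same model contains a law $P^Q$ with
$$P^Q\ge(1-1/n)^2P,\qquad P^Q\ge n^{-2}\,Q\otimes N(0,\tau^2).\tag{3.1}$$
For $m=2$, mix $\Pi$ with the product of $Q$ and the point mass at zero, using weight $1/n$. For $m=1$, mix the two factors separately. For $\mathscr M_0$, mix $G$ with $Q$ and take $\tau=1$.

Let $(\tau^\circ,m^\circ)$ attain the minimum in (2.7). Choose a member of that model within distance $\varepsilon_n$ of $P^*$, and apply (3.1) with $Q$ uniform on $[-B,B]$. For large $n$, we obtain $P^\circ\in\mathscr M_{\tau^\circ,m^\circ}$ with
$$d^2(P^\circ,P^*)\le4\varepsilon_n^2,\qquad(\tau^\circ)^{-m^\circ}\le n\varepsilon_n^2,\qquad f_{P^\circ}(x,\sigma)\ge\rho\ \text{ for }|x|\le B.\tag{3.2}$$

Let $(\hat\tau,\hat m)$ index the selected model, with $(\hat\tau,\hat m)=(1,1)$ if $\mathscr M_0$ is selected.

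**Theorem 5.** *Let $\sigma_i\in[1/b,b]$ and let $n$ be large.*

*(i) Suppose the $X_i$ have densities. With probability at least $1-n^{-3}$, for all $\tau$, $m$ and $P\in\mathscr M_{\tau,m}$,*
$$\ell_n(P)-\ell_n(P^*)\le-n\bar d^2(P,P^*)+CL^7\tau^{-m}.\tag{3.3}$$

*(ii) Suppose $P^*\in\mathscr P_0$. With probability at least $1-3n^{-3}$,*
$$\max_i|X_i|\le B,\qquad\widehat P\in\mathscr M_{\hat\tau,\hat m},\qquad \bar d^2(\widehat P,P^*)+\frac{L^8}{2n\hat\tau^{\hat m}}\le3L^8\varepsilon_n^2.\tag{3.4}$$

*Proof.* (i) Put $\eta(x)=n^{-10}$ for $|x|\le4bB$, and $\eta(x)=b\sqrt n\,e^{-x^2/(8b^2)}$ otherwise. By Lemma 1 and (2.5), $|f_P-f_{P'}|\le\eta$ everywhere. Also $\int\eta\le n^{-9}$. Therefore
$$\mathbb E\prod_i\Big(\frac{f_{P'}+\eta}{f^*}\Big)^{1/2}(X_i,\sigma_i)\le\exp\{-n\bar d^2(P',P^*)+1\}.$$
There are fewer than $n$ models. By Markov's inequality and a union bound, with probability at least $1-n^{-3}$, all $P$ satisfy
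$$\ell_n(P)-\ell_n(P^*)\le-2n\bar d^2(P',P^*)+2\log|\mathscr N_{\tau,m}|+8L+2.$$
Since $\bar d^2(P,P^*)\le2\bar d^2(P',P^*)+n^{-9}$, this gives (3.3).

(ii) By (2.2), $\mathbb P(\max_i|X_i|>B)=\nu_n$. Let $\lambda=1/L$. For $0\le y\le n^4$,
$$y^{1+\lambda}\le y+\lambda(y-1)+C(\sqrt y-1)^2.$$
This follows from Taylor's formula on $[1/4,4]$ and from $y^\lambda\le e^4$ elsewhere. Apply it to $y=f^*/f_{P^\circ}\le ab/\rho$ on $[-B,B]$, and integrate against $f_{P^\circ}$. The mass of $f_{P^\circ}$ outside $[-B,B]$ is at most $4d^2(P^\circ,P^*)+\nu_n$. Thus
$$\mathbb E\big[(f^*/f_{P^\circ})^\lambda(X_i,\sigma_i);\,|X_i|\le B\big]\le1+C\varepsilon_n^2.$$
By independence and Markov's inequality, outside an event of probability $n^{-3}+\nu_n$,
$$\max_i|X_i|\le B,\qquad\ell_n(P^*)-\ell_n(P^\circ)\le CL^2n\varepsilon_n^2.$$

A maximizer over $\mathscr M_0$ has its prior supported in the range of the data, since moving outside mass to the nearest endpoint increases the likelihood. On the last event it therefore belongs to $\mathscr M_{1,1}$. In every case, the penalty of the selected model is at least $L^8(\hat\tau^{-\hat m}-1)$. Comparing $\widehat P$ with $P^\circ$ and using (3.3), we obtain
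$$n\bar d^2(\widehat P,P^*)+(L^8-CL^7)\hat\tau^{-\hat m}\le L^8+(L^8+CL^2)n\varepsilon_n^2.$$
This implies (3.4), because $n\varepsilon_n^2\ge1$. □

## 4. Further elements of the oracle inequality

Throughout this section $n$ is large. In Sections 4.2 and 4.3 the scales are spread.

### 4.1. Reduction to a regularized rule

For $P\in\mathscr M$, let $t_P^\rho=q_P/(f_P\vee\rho)$, so that $|t_P^\rho|\le B$. The next lemma uses the argument of [13, Theorem 5].

**Lemma 2.** *If $|X_i|\le B$, then $f_{\widehat P}(X_i,\sigma_i)\ge\rho$.*

*Proof.* Apply (3.1) in the selected model, with $Q$ the point mass at $X_i$. Since $\ell_n(\widehat P)\ge\ell_n(\widehat P^Q)$,
$$f_{\widehat P}(X_i,\sigma_i)\ge(1-1/n)^{2(n-1)}n^{-2}/(\sqrt{2\pi}\,b)\ge\rho.\qquad\square$$

### 4.2. An inequality for the derivative in the scale

Let $\psi(y,\omega)=y^2/(\omega+|y|)$ for $\omega>0$. This function is even and convex in $y$, and $\psi(y,\omega)\le|y|$. For $\lambda\ge1$,
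$$\psi(\lambda y,\omega)\le\lambda^2\psi(y,\omega),\quad\psi(y,\omega/\lambda)\le\lambda\psi(y,\omega),\quad\psi(y+y',\omega)\le2\psi(y,\omega)+2\psi(y',\omega).\tag{4.1}$$
Put $K=L^5$. Call a positive function $\omega$ on $\mathbb R\times I$ a *weight* if
$$|\log\omega(x,\sigma)-\log\omega(x',\sigma')|\le K(|x-x'|+|\sigma-\sigma'|).$$
For a given weight, define the convex functional
$$\Psi_M(g)=\frac1n\sum_{i=1}^n\int_{-M}^M\psi\big(g(x,\sigma_i),\omega(x,\sigma_i)\big)\,dx.$$

**Theorem 6.** *Let $P,Q\in\mathscr M$ and $U=F_P-F_Q$. For every weight,*
$$\Psi_B(\partial_\sigma U)\le CL^{24}\delta^{-2}\big\{\Psi_{2B}(U)+\Psi_{2B}(\partial_xU)\big\}+\nu_n.\tag{4.2}$$

The bound does not depend on the bandwidths of $P$ and $Q$, which may differ and may be as small as $n^{-1/2}$. Analyticity in the regressor is used for extrapolation in [8], and polynomial inequalities in $x$ are used for normal errors in [6]. Here we approximate in $\sigma$, separately at each resolution in $x$.

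**Lemma 3.** *Let $n^{-1/2}\le r\le1/K$ and $1\le\lambda\le n$. Let $g$ be a real continuous function on $\mathbb R\times I$. Suppose that each $g(x,\cdot)$ extends holomorphically to $\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,I)<r/B\}$, with modulus at most $n^2$. Then*
$$\Psi_B(\lambda r\,\partial_\sigma g)\le C\lambda^2L^{14}\delta^{-2}\Psi_B(g)+\nu_n.$$

*Proof.* Let $k=\lceil L\rceil$ and $l=\delta\wedge(r/L^3)$, so that $l\ge\delta r/(bL^3)$. Partition $I$ into intervals $J$ with lengths in $[l/2,l]$. Fix $x$ and $J$, and let $n_J$ be the number of scales in $J$.

Let $p$ be the Taylor polynomial of degree $k$ of $g(x,\cdot)$ at the center of $J$. The half-length of $J$ is at most $1/(2L)$ times the radius $r/B$, and $(2L)^{-k}=\nu_n$. Cauchy's estimates therefore give $|g-p|+|\partial_\sigma g-p'|\le\nu_n$ on $J$.

Markov's polynomial inequality [3] states that $\sup_J|p'|\le2k^2|J|^{-1}\sup_J|p|$. It implies that $|p|\ge\frac12\sup_J|p|$ on a subinterval of length $|J|/(4k^2)$. This length exceeds $\delta n^{-2/3}$, so by (2.1) the subinterval contains at least $n_J/(4b^2k^2)$ scales. Hence
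$$\sup_J|p|\le\frac{8b^2k^2}{n_J}\sum_{\sigma_i\in J}|p(\sigma_i)|.$$
A second application of Markov's inequality gives
$$r\sup_J|\partial_\sigma g(x,\cdot)|\le\frac{CL^7}{\delta}\cdot\frac1{n_J}\sum_{\sigma_i\in J}|g(x,\sigma_i)|+\nu_n.$$
On $J$, the weight varies by a factor of at most $e$. By (4.1) and Jensen's inequality,
$$\sum_{\sigma_i\in J}\psi(\lambda r\,\partial_\sigma g,\omega)(x,\sigma_i)\le C\lambda^2L^{14}\delta^{-2}\sum_{\sigma_i\in J}\psi(g,\omega)(x,\sigma_i)+n_J\nu_n.$$
Sum over $J$ and integrate over $x$. □

*Proof of Theorem 6.* Let $R=1/K$, and let $U_s=\varphi_s*U$, with convolution in $x$. The heat equation gives
$$U=U_R-\int_0^Rg_s\,ds,\qquad g_s=s\,\partial_x^2U_s=(s\varphi_s')*\partial_xU.\tag{4.3}$$
Put $r(s)=s\vee n^{-1/2}$.

We first check that Lemma 3 applies to $U_s$ and $g_s$ with $r=r(s)$. The characteristic function of $f_P(\cdot,\sigma)$ is
$$\chi_P(t,\sigma)=e^{-\sigma^2\tau^2t^2/2}\int e^{it(\theta+\sigma\xi)}d\Pi,$$
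and
$$U_s(x,\sigma)=\frac1{2\pi}\int e^{-itx-s^2t^2/2}\,\frac{\chi_Q(t,\sigma)-\chi_P(t,\sigma)}{it}\,dt.$$
If $\sigma\in\mathbb C$ is within $r/B$ of $I$, then $\operatorname{Re}\sigma^2\ge1/(2b^2)$ and $B|\operatorname{Im}\sigma|\le r$. Since $\tau^2\ge1/n$,
$$e^{-s^2t^2/2}|\chi_P(t,\sigma)|\le e^{r|t|-cr^2t^2}.$$
Also $|\chi_P(t,\sigma)-1|\le CB|t|$ for $|t|\le1$. The same bounds hold for $Q$. Thus $U_s$ and $g_s$ are holomorphic in the required region and bounded there by $C(B+r^{-2})\le n^2$.

Next we bound the convolutions. Let $(w,u)$ be either $(\varphi_R,U)$ or $(s\varphi_s',\partial_xU)$ with $s\le R$. Then
$$|u|\le n,\qquad\int|w|\le1,\qquad\int|w(y)|e^{K|y|}dy\le C,\qquad\int_{|y|>B}|w|\le\nu_n.$$
Suppressing $\sigma$, Jensen's inequality and (4.1) give
$$\psi\big(w*u(x),\omega(x)\big)\le\int_{-B}^B|w(y)|e^{K|y|}\psi\big(u(x-y),\omega(x-y)\big)\,dy+\nu_n.$$
Consequently,
$$\Psi_B(U_R)\le C\Psi_{2B}(U)+\nu_n,\qquad\Psi_B(g_s)\le C\Psi_{2B}(\partial_xU)+\nu_n.\tag{4.4}$$

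Lemma 3 with $r=R$ and $\lambda=K$ now yields
$$\Psi_B(\partial_\sigma U_R)\le CL^{24}\delta^{-2}\Psi_{2B}(U)+\nu_n.$$
For the integral in (4.3), take $\lambda=\int_0^Rds/r(s)$, which lies in $[1,L]$. Cauchy's estimate permits differentiation under the integral. By convexity, Lemma 3 and (4.4),
$$\Psi_B\Big(\int_0^R\partial_\sigma g_s\,ds\Big)\le\int_0^R\Psi_B\big(\lambda r(s)\,\partial_\sigma g_s\big)\frac{ds}{\lambda r(s)}\le CL^{16}\delta^{-2}\Psi_{2B}(\partial_xU)+\nu_n.$$
The last two bounds prove (4.2). □

### 4.3. Regret of a regularized rule under a misspecified law

Let $\bar t(x,\sigma)=\mathbb E_{P^*}(\theta 1\{|\theta|\le B\}\mid\theta+\sigma W=x)$ and $\bar q=\bar tf^*$. Define
$$D(P)=\frac1n\sum_{i=1}^n\int_{-B}^B\big\{(t_P^\rho-\bar t)^2f^*\big\}(x,\sigma_i)\,dx.$$

**Theorem 7.** *Let $P^*\in\mathscr P_0$ and $P,P^\circ\in\mathscr M$. Put $\gamma^2=\bar d^2(P,P^*)+d^2(P^\circ,P^*)+1/n$. Then $D(P)\le CL^{16}\gamma/\delta$. If $P^*\in\mathscr P_1$, then also $D(P)\le C\kappa L^{28}\gamma^2/\delta^2$.*

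*Proof.* For the first assertion, take $\omega\equiv ab$ and $\kappa'=1$. For the second, take $\omega=f^*+\rho$ and $\kappa'=\kappa$. To see that the latter is a weight, write $z=(x-\theta)/\sigma$. Use (2.3), and then (2.2) on $\{|z|>B\}$, to get
$$|\partial_xf^*|+|\partial_\sigma f^*|\le C\int(1+z^2)h_\theta(z)\,dG(\theta)\le CB^2f^*+\nu_n\le K\omega.$$
In both cases, $f^*\le\omega$ and $F_{P^*}\wedge(1-F_{P^*})\le\kappa'\omega$.

For nonnegative functions $p,p'$ on any measure space, let $\Delta=\int(\sqrt p-\sqrt{p'})^2$. The Cauchy–Schwarz inequality gives $\int|p-p'|\le2(\Delta\int p)^{1/2}+\Delta$. Hence, for $\lambda\ge1$,
$$\int p\le\lambda\omega\quad\Longrightarrow\quad\psi\Big(\int|p-p'|,\omega\Big)\le10\lambda\Delta.\tag{4.5}$$
Apply (4.5) first to the values of the marginal densities at $x$. Then apply it to their restrictions to whichever half-line at $x$ has smaller $f^*$-mass. For $Q=P$ and $Q=P^\circ$, this gives
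$$\Psi_{2B}(f_Q-f^*)\le C\gamma^2,\qquad\Psi_{2B}(F_Q-F_{P^*})\le C\kappa'B\gamma^2.\tag{4.6}$$
Next apply it to the joint densities of $(\theta,X)$ under $P^*$ and $P^\circ$, integrating over $\theta$ with $x$ fixed. These two joint laws are at distance $d(P^\circ,P^*)$, and $|\theta|\le B$ under $P^\circ$. Therefore
$$\Psi_B(q_{P^\circ}-\bar q)\le CB^2\gamma^2.\tag{4.7}$$

Let $U=F_P-F_{P^\circ}$ and $A=(t_P^\rho-\bar t)f^*$. Formula (1.3), applied to $P$ and $P^\circ$, shows that
$$A=x\,\partial_xU+\sigma\,\partial_\sigma U+(q_{P^\circ}-\bar q)-t_P^\rho\,(f_P\vee\rho-f^*).$$
Theorem 6, (4.6) and (4.7) give
$$\Psi_B(A)\le S:=C\kappa'L^{26}\gamma^2/\delta^2.$$

Note that $|A|\le2Bf^*$. Suppose $\omega=f^*+\rho$. Where $f^*\ge\rho$, we have $A^2/f^*\le4B\psi(A,\omega)$. Elsewhere, $A^2/f^*\le4B^2\rho$. Thus $D(P)\le4BS+8B^3\rho$, which proves the second assertion.

Suppose $\omega\equiv ab$. Use $(t_P^\rho-\bar t)^2f^*\le2B|A|$ and $|A|\le2\psi(A,\omega)+\{2\omega\psi(A,\omega)\}^{1/2}$. These give $D(P)\le C(BS+B^{3/2}\sqrt S)$. Since also $D(P)\le4B^2$, we obtain $D(P)\le CB^{3/2}\sqrt S$. This is the first assertion. □

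### 4.4. Approximation of smooth error laws

The following lemma uses a bias correction of the kind found in [16].

**Lemma 4.** *On $\mathscr P_\infty$, $\varepsilon_n^2\le CL^6/n$. For $1\le\beta<\infty$,*
$$\varepsilon_n^2\le CB^mn^{-2\beta/(2\beta+m)},$$
*with $m=2$ on $\mathscr P_\beta$ and $m=1$ on $\mathscr P_\beta^\perp$.*

## 5. Lower bounds

In this section the scales in $[1/b,b]$ are arbitrary. We begin with two facts.

First, if $n\bar d^2(P,Q)\le1/8$, then every estimator satisfies
$$r_n(\hat{\boldsymbol\theta},P)+r_n(\hat{\boldsymbol\theta},Q)\ge\frac1{4n}\sum_{i=1}^n\int\big\{(t_P-t_Q)^2(f_P\wedge f_Q)\big\}(x,\sigma_i)\,dx.\tag{5.1}$$
Indeed, the two laws of $(X_j)_{j\ne i}$ are within total variation distance $1/2$. The minimum of two products is at least the product of the minima, and $(y-u)^2+(y-v)^2\ge(u-v)^2/2$. Inserting these facts in (1.2) gives (5.1). The argument also applies when the $i$th loss and the $i$th integral are restricted to a given set of values of $X_i$.

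Second, suppose $W=\xi+sZ$, where $Z\sim N(0,1)$ is independent of $\xi$, $1/2\le s\le1$ and $\mathbb P(|\xi|\le1)\ge1/2$. Then the density $h$ of $W$ satisfies (2.3) for all $j$, with an absolute constant. To see this, note as in [13, Lemma 1] that
$$\mathbb E(e^{Z^2/2}\mid W=z)=\{\sqrt{2\pi}\,s\,h(z)\}^{-1}\le2e^{2(1+|z|)^2}.$$
The conditional $L_j$ norm of $Z$ is therefore at most $C(|z|+\sqrt j)$. The Hermite polynomials satisfy $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. Hence
$$|h^{(j)}(z)|/h(z)\le s^{-j}\,\mathbb E\big(|\mathrm{He}_j(Z)|\mid W=z\big)\le C^j(|z|+\sqrt j)^j\le j!\,\{C(1+|z|)\}^j.$$

### 5.1. Bounded means

We prove that
$$\mathscr R_n(\mathscr B_\infty^\perp)\ge c/(1+V_n).\tag{5.2}$$
For $|\eta|\le1/20$, let $\pi_\eta$ assign probabilities $\frac14+\eta(-1,3,-3,1)$ to the points $(-3,-1,1,3)/4$. Its mean is $0$ and its variance is $5/16$. Under $P_\eta$, let
$$\theta/\bar\sigma\sim\pi_\eta,\qquad W\sim\pi_{-\eta}*N(0,s^2),\qquad s^2=11/16,$$
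independently. These laws belong to $\mathscr B_\infty^\perp$ for $a\ge a_0(b)$, and $W$ has mean zero and variance one.

We have
$$f_{P_\eta}-f_{P_{-\eta}}=\sum_{u,v}c_{uv}\,\varphi_{\sigma s}(x-\bar\sigma u-\sigma v),\qquad c_{uv}=-c_{vu},\quad|c_{uv}|\le C|\eta|.$$
The centers of the terms $(u,v)$ and $(v,u)$ differ by $(\sigma-\bar\sigma)(v-u)$. Both densities dominate a constant multiple of every component. The chi-squared divergence between $N(\mu,v_0)$ and $N(\mu',v_0)$ is $e^{(\mu-\mu')^2/v_0}-1$. Pairing the terms therefore gives $n\bar d^2(P_\eta,P_{-\eta})\le C\eta^2V_n$.

To separate the Bayes rules, write
$$\frac34-\frac{t_{P_\eta}}{\bar\sigma}=\frac{\sum_{u,v}(3/4-u)\,\pi_\eta(u)\pi_{-\eta}(v)\,\varphi_{\sigma s}(x-\bar\sigma u-\sigma v)}{\sum_{u,v}\pi_\eta(u)\pi_{-\eta}(v)\,\varphi_{\sigma s}(x-\bar\sigma u-\sigma v)}.$$
As $x\to\infty$, the numerator is dominated by the term $(1/4,3/4)$ and the denominator by $(3/4,3/4)$. The other terms are uniformly smaller by a factor $O(e^{-cx})$. The logarithmic derivative of the ratio in $\eta$ is thus
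$$\partial_\eta\log\frac{1-12\eta}{1+4\eta}+O(e^{-cx}),$$
which is at most $-1$ for $x\ge x_0(b)$. It follows that $|t_{P_\eta}-t_{P_{-\eta}}|\ge c|\eta|$ on $[x_0,x_0+1]$, where both densities are bounded below. Take $\eta=c/\sqrt{1+V_n}$ in (5.1). □

### 5.2. Exponential tails

Let $V=2+V_n$. We prove that
$$\mathscr R_n(\mathscr P_\infty^\perp)\ge V^{-1/2}e^{-C\sqrt{\log V}}.\tag{5.3}$$
For a large constant $C_1=C_1(b)$, put
$$R=C_1\sqrt{\log V},\qquad T=bR,\qquad\eta=e^{-b^2R}V^{-1/2}.$$
Take three independent variables $\theta_0$, $\xi$ and $Z\sim N(0,1)$. The variable $\theta_0$ has density $e^{-u}$ on $[R,\infty)$ and its remaining mass at zero. The variable $\xi$ has density $\eta/(u\log T)$ on $[1,T]$ and its remaining mass at zero. Define
$$P:\ (\theta,W)=(\theta_0+\bar\sigma\xi,\ Z),\qquad Q:\ (\theta,W)=(\theta_0,\ \xi+Z).$$
Since $\eta e^{bT}\le1$, both laws satisfy (2.2) for large $a$. By the second fact above, both belong to $\mathscr P_\infty^\perp$.

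Let $g=(1-e^{-R})\varphi_\sigma+g_1$ be the density of $\theta_0+\sigma Z$. Let $\Lambda_\sigma$ have density $1/(u\log T)$ on $[\sigma,\sigma T]$. Then
$$f_P-f_Q=\eta\,g*(\Lambda_{\bar\sigma}-\Lambda_\sigma),\qquad f_Q\ge g/2.$$
The signed measure $\Lambda_{\bar\sigma}-\Lambda_\sigma$ has total variation at most $2b|\sigma-\bar\sigma|$. It is supported in $[0,b]\cup[R,b^2R]$. For $u$ in this set, we claim that
$$\int g(x-u)^2/g(x)\,dx\le Ce^{u}.\tag{5.4}$$
The component $g_1$ is controlled by $g_1(x-u)\le e^ug_1(x)$. For the normal component, use $g\ge\varphi_\sigma/2$ when $u\le b$. When $u\ge R$, use
$$g(x)\ge e^{-u-1}\int_0^1\varphi_\sigma(x-u-y)\,dy$$
and the convexity of the reciprocal. This proves (5.4). Minkowski's inequality now gives
$$n\bar d^2(P,Q)\le C\eta^2e^{b^2R}V_n\le1/8.$$

For $x\in[R/3,R/2]$, both marginal densities are at least $c\eta/R^2$. Under $Q$, a nonzero mean is at least $R$, so $t_Qf_Q\le Ce^{-R^2/(8b^2)}$. Under $P$, the means $\theta\le R/6$ contribute at most $Ce^{-R^2/(72b^2)}$ to $f_P$. For large $C_1$, both bounds are less than $c\eta/(2R^2)$. As $\theta\ge0$, it follows that $t_Q\le1/2$ and $t_P\ge R/12\ge2$ on this interval. By (5.1), the minimax regret is at least $c\eta/R$, which proves (5.3). □

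### 5.3. Finite smoothness

Let $\theta$ be uniform on $\{0,b\}$, and let $N=\lceil n^{1/(2\beta+1)}\rceil$. Fix a nonzero smooth function $w$, compactly supported in $(0,1)$, with integral zero. For $v\in\{0,1\}^N$, let the independent error have density
$$h_v(z)=\varphi(z)+c_0N^{-\beta}\sum_{j=1}^Nv_j\,w(Nz-j+1).$$
For small $c_0$, these laws belong to $\mathscr B_\beta^\perp$. Two of them that differ in one coordinate satisfy $n\bar d^2\le Cc_0^2nN^{-2\beta-1}\le1/8$.

For $z=x/\sigma\in(0,1)$ we have $z-b/\sigma<0$, so the Bayes rule is
$$\frac{b\,\varphi(z-b/\sigma)}{h_v(z)+\varphi(z-b/\sigma)}.$$
Apply (5.1), restricted to $x/\sigma_i\in((j-1)/N,j/N)$, to a pair that differs only in $v_j$. The right side is at least $cN^{-2\beta-1}$. Averaging over $v$ and summing over $j$ gives $\mathscr R_n(\mathscr B_\beta^\perp)\ge cN^{-2\beta}$.

Since $c\le V_n\le Cn$ for spread scales, this bound, (5.2) and (5.3) complete the proof of Theorem 3. □

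## 6. Proofs

*Proof of Theorem 1.* By (2.2), the mean square of $t_{P^*}-\bar t$ is $\nu_n$. It therefore suffices to bound the expectation of $n^{-1}\sum_i(\hat\theta_i-\bar t(X_i,\sigma_i))^2$.

For $P'\in\mathscr N_{\tau,m}$, the variables
$$Y_i(P')=(t^\rho_{P'}-\bar t)^2(X_i,\sigma_i)\,1\{|X_i|\le B\}$$
are independent and lie in $[0,4B^2]$. Their average has mean $D(P')$. Since $e^y\le1+2y$ on $[0,1]$, Markov's inequality and a union bound show that, with probability at least $1-n^{-3}$,
$$\frac1n\sum_iY_i(P')\le2D(P')+\frac{4B^2}n\big(\log|\mathscr N_{\tau,m}|+4L\big)\tag{6.1}$$
for all $\tau$, $m$ and $P'$.

Let $E$ be the event on which (3.4) and (6.1) hold. Then $\mathbb P(E^c)\le4n^{-3}$. On $E$, let $P'$ be the neighbor of $\widehat P$ in $\mathscr N_{\hat\tau,\hat m}$. Lemmas 1 and 2 give
$$|\hat\theta_i-t^\rho_{P'}(X_i,\sigma_i)|\le(1+B)n^{-10}/\rho\le n^{-6}.$$
By (3.4), the last term in (6.1) is at most $CL^{11}\varepsilon_n^2$. By (3.2) and (3.4), Theorem 7 applies to $P'$ with $\gamma^2\le CL^8\varepsilon_n^2$. Thus, on $E$, the average loss is bounded by the right side of (2.8) or (2.9), as the case may be.

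Finally, $|\hat\theta_i|\le B+\max_j|X_j|$ always holds, and this bound has fourth moment at most $CB^4$. By the Cauchy–Schwarz inequality, $E^c$ contributes at most $CB^2n^{-3/2}\le C/n$. □

*Proof of Theorem 2.* The maximum of $\ell_n$ over $\mathscr M_0$ is at least $\ell_n(P^*)$. On the event (3.3), every other model has penalized likelihood strictly below $\ell_n(P^*)$ once $L^8>CL^7$. The constant here depends only on $b$. Hence $\mathscr M_0$ is selected. The statement about risks follows from the last paragraph of the preceding proof, whose bound on $|\hat\theta_i|$ also holds for the ordinary GMLEB. □

*Proof of Lemma 1.* Let $k=\lceil L\rceil$. Partition $[-B,B]$ into $\lceil2B/\tau\rceil$ intervals $I_j$ with centers $c_j$ and lengths at most $\tau$. Consider the local moments
$$\int_{I_j\times I_l}\Big(\frac{\theta-c_j}\tau\Big)^u\Big(\frac{\xi-c_l}\tau\Big)^vd\Pi\ \in[-1,1],\qquad0\le u,v\le k+1.\tag{6.2}$$
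On $I_j\times I_l$, expand the kernel in (2.5) to degree $k$ in the variable
$$(\theta-c_j)/(\sigma\tau)+(\xi-c_l)/\tau,$$
whose modulus is at most $b+1$. Fourier inversion gives $\|\varphi^{(r)}\|_\infty\le\sqrt{r!}$. The remainder is thus at most $b\tau^{-1}(b+1)^{k+1}/\sqrt{(k+1)!}=\nu_n$. The absolute coefficients of the resulting monomials sum to at most $C/\tau$.

Consequently, up to $\nu_n$, both $f_P$ and $q_P$ are linear combinations of (6.2), with absolute coefficients summing to at most $CB^3\tau^{-3}\le n^2$. Laws whose local moments agree within $n^{-13}$ satisfy the required approximation.

For $m=2$, there are at most $C(BL/\tau)^2$ local moments. For $m=1$, they are products of pairs taken from at most $CBL/\tau$ marginal local moments. Round these numbers to multiples of $n^{-14}$, and select one member of the model for each attainable rounded vector. The logarithm of the number selected is at most $CL(BL/\tau)^m\le CL^7\tau^{-m}$. □

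*Proof of Lemma 4.* Let $k=\beta$ if $\beta$ is finite, and $k=\lceil L\rceil$ otherwise. Let $\tau\le L^{-3}$, so that $B\tau\sqrt k\to0$. Write $h=h_\theta$, and let $Z,Z'$ be independent standard normal variables. Define the real function
$$h_0(z)=1\{|z|\le B\}\sum_{j<k}\frac{h^{(j)}(z)}{j!}\,\mathbb E(i\tau Z')^j,\qquad i^2=-1.$$
By (2.3), $h/2\le h_0\le3h/2$ on $[-B,B]$. Put $\tilde h=h_0*\varphi_\tau$.

Fix $|z|\le B/2$. On the event $|z+\tau Z|\le B$, expand each $h^{(j)}(z+\tau Z)$ around $z$ to degree $k-j-1$. Along the intervening segment, (2.3) gives $h\le e^{|Z|}h(z)$. Therefore
$$\Big|\sum_{j<k}\frac{h^{(j)}(z+\tau Z)}{j!}(i\tau Z')^j-\sum_{j<k}\frac{h^{(j)}(z)}{j!}\tau^j(Z+iZ')^j\Big|\le h(z)\,e^{|Z|}\{2aB\tau(|Z|+|Z'|)\}^k.$$
Since $\mathbb E(Z+iZ')^j=0$ for $j\ge1$, the second sum has mean $h(z)$. Its $L_2$ norm is at most $Ch(z)$, so its contribution from the event $|z+\tau Z|>B$ is at most $\nu_nh(z)$. Hence
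$$|\tilde h(z)-h(z)|\le\{(CB\tau\sqrt k)^k+\nu_n\}\,h(z),\qquad|z|\le B/2.$$
Both $h$ and $\tilde h$ have mass at most $\nu_n$ outside this interval. Normalizing $\tilde h$ at most doubles $\|\sqrt{\tilde h}-\sqrt h\|_2$.

Now condition $G$ on $[-B,B]$, and give $\xi$ the conditional density proportional to $h_0$. This defines a law $P\in\mathscr M_{\tau,2}$, which belongs to $\mathscr M_{\tau,1}$ if the errors are independent. It satisfies
$$d^2(P,P^*)\le C(CB\tau\sqrt k)^{2k}+\nu_n.$$
For $\beta=\infty$, take $\tau\asymp L^{-3}$, which makes the right side $\nu_n$. For finite $\beta$, take $\tau\asymp n^{-1/(2\beta+m)}/B$. □

*Proof of Theorem 4.* (i) Necessity follows from (5.2). For sufficiency we may take $\beta=1$, and we use the moment method of [2]. Let $\mu_k=\mathbb E\theta^k$ and $\lambda_k=\mathbb EW^k$. Then
$$\mathbb EX_i^k=\mu_k+\sigma_i^k\lambda_k+\sum_{0<j<k}\binom kj\sigma_i^j\mu_{k-j}\lambda_j.$$
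Recursively subtract the estimated last sum from $X_i^k$, and regress the result on $(1,\sigma_i^k)$. For each fixed $j\ge1$, the centered sum of squares of the $\sigma_i^j$ is of order $V_n$. In particular, the coefficients in the regression of $\sigma_i^j$ on $(1,\sigma_i^k)$ are bounded. By induction, for each fixed $k$, the estimates $\hat\mu_k$ and $\hat\lambda_k$ have errors $O_P(V_n^{-1/2})$, uniformly over $\mathscr B_1^\perp$.

By the Arzelà–Ascoli theorem and (2.2), this class is compact under weak convergence of $G$ and locally uniform convergence of $h$. The moments are continuous on it and determine its members. A minimizer $\widetilde P$ over the class of
$$\sum_k2^{-k}\min\big\{1,\ |\mu_k(P)-\hat\mu_k|+|\lambda_k(P)-\hat\lambda_k|\big\}$$
is therefore uniformly consistent. The function $t_P(x,\sigma)$ is bounded by $a$. It is jointly continuous in $(P,x,\sigma)$, since $f_P>0$. As the $X_i$ are uniformly tight, the regret of $t_{\widetilde P}$ tends to zero uniformly.

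(ii) Let $s_1,\dots,s_N$ be the distinct possible scales. Put $g(\theta,z)=w(\theta)\varphi(2z)$, where $w\ge0$ is smooth, nonzero and compactly supported in $(-1,1)$. Let $P_\eta$ have density
$$\tfrac12\,1\{|\theta|\le1\}\,\varphi(z)+\eta\prod_{l=1}^N(\partial_z-s_l\partial_\theta)\,g(\theta,z).$$
Since $|\varphi(2(z+y))|\le C\varphi(z)$ for complex $|y|\le2$, Cauchy's estimates bound the $j$th $z$-derivative of the perturbation by $C_N|\eta|\,j!\,\varphi(z)$. Thus $P_0$ and $P_\eta$ belong to $\mathscr B_\infty$ for a small fixed $\eta>0$.

Let $\tilde g(x,\sigma)=\int g(x-\sigma z,z)\,dz$. Under this transform, $\partial_\theta$ becomes $\partial_x$, and integration by parts shows that $\partial_z$ becomes $\sigma\partial_x$. Hence
$$F_{P_\eta}-F_{P_0}=\eta\prod_{l=1}^N(\sigma-s_l)\ \partial_x^{N-1}\tilde g.$$
At every $s_l$, this difference vanishes for all $x$, while its derivative in $\sigma$ does not. The data therefore have the same law under $P_0$ and $P_\eta$, but by (1.3) the Bayes rules differ at every $s_l$. The right side of (5.1) is then bounded below by a positive constant that does not depend on $n$. □
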